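\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumerate,algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Uset}{\mathbb{U}}
\newcommand{\Wset}{\mathbb{W}}
\newcommand{\Kset}{\mathbb{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\subss}[2]{#1_{[#2]}}
\newcommand{\gc}{\gamma_{\mathrm{c}}}
\newcommand{\gp}{\gamma_{\mathrm{pp}}}
\newcommand{\fin}{\hfill$\blacksquare$}

\begin{document}

\title{Plug-and-Play Control Attains the Worst-Case Centralized Margin\\ for Libraries of Constrained Linear Subsystems}
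\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider all networks that can be assembled from a finite library of discrete-time linear subsystems with measured states. States, inputs, initial conditions and disturbances are confined to symmetric polytopes. Assume that each network has its own centralized controller enforcing the constraints against disturbances of a common size. We prove that a single plug-and-play controller then enforces the constraints on all the networks, from the same initial states and with an arbitrarily small loss in disturbance size. It also gives exponential stability with network-independent constants. The controller is obtained from a finite linear program. Each subsystem uses the models of subsystems within $r$ links and performs $r$ rounds of communication per sampling period, where $r$ does not depend on the network. Neither weak coupling nor slow growth of the graph is assumed. Our bound on $r$ is of tower type, but a polynomial radius suffices for an explicit smaller margin and initial set. We also determine the best plug-and-play margin for every family of topologies closed under graph coverings. On radial networks it can be zero although the centralized margin is uniformly positive.
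\end{abstract}

\section{Introduction}
Large plants are modified throughout their life, and it is desirable to update their control system without a model of the whole plant \cite{Stoustrup}. For constrained linear systems, Riverso, Farina and Ferrari-Trecate \cite{RFF13} proposed a Plug-and-Play (P\&P) scheme in which each regulator is designed from the data of one subsystem and its neighbors. Couplings are handled as disturbances by tube-based model predictive control, and a local small-gain test certifies the design. The test needs weak coupling. The authors regard some conservatism as the inevitable price of local design on general topologies, and they keep this view in \cite{RFF14}, where the test is replaced by a linear program. Recent P\&P methods use contracts, frequency-domain conditions or gain bounds \cite{Bodmer,Hallinan,Saccani}, and also provide sufficient conditions. A basic question remains: which subsystems admit a constrained P\&P controller at all, and how much is lost with respect to centralized control?

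The available comparisons with centralized control are made plant by plant. Limited model information degrades linear-quadratic performance \cite{Langbort,Farokhi}. Without constraints, controllers of bounded range are nearly optimal on graphs of subexponential growth \cite{Shin}; see \cite{Zhou} for a recent development. With hard constraints, the closest result we know concerns a static problem. Flor\'een, Kaski, Musto and Suomela \cite{Floreen} showed that local algorithms approximate max-min linear programs arbitrarily well when neighborhoods grow slowly, and that they cannot do so on general graphs of bounded degree. Converse results for dissipativity, such as \cite{Jokic}, concern the analysis of unconstrained networks.

In this paper we make the comparison that P\&P operation itself suggests. A P\&P controller must work for \emph{every} admissible wiring of the available subsystems, so it cannot do better than centralized control does on the worst wiring. We show that this is the only obstruction. For state feedback, a finite library, symmetric polytopic sets and a bounded number of communication rounds per sampling period, we prove that
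\begin{enumerate}[(i)]
\item the supremum of the disturbance sizes tolerated by P\&P controllers equals the infimum, over all wirings, of the size tolerated by centralized nonlinear controllers (Theorem~\ref{thm:main}); for rational data, this number can be computed to any accuracy;
\item if the wirings are restricted to a family closed under coverings, the P\&P margin is the centralized margin of the networks that look locally like members of the family (Theorem~\ref{thm:family});
\item a polynomial radius is enough for an explicit smaller margin and initial set (Theorem~\ref{thm:poly}).
\end{enumerate}
To our knowledge, these are the first necessary and sufficient conditions for constrained P\&P control. They allow strong coupling, unactuated subsystems and expander graphs. There are two costs with respect to \cite{RFF13}. Our controllers communicate on line, which cannot be avoided (Section~\ref{sec:model}). Moreover, they use $r$-step neighborhoods, and our bound on $r$ in (i) is far too large for practical use.

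The main new tool is Theorem~\ref{thm:static}: convex constraints that are feasible on every wiring can be satisfied locally, up to an error $O(r^{-1/2})$ at \emph{every} link. Several ingredients are borrowed. Views and coverings come from distributed computing \cite{Angluin,Yamashita}. The proof of Theorem~\ref{thm:static} combines the usual energy increment argument with a finite version of Maharam's skew product \cite{Maharam}, in the spirit of finite models of treeable relations \cite{Elek}. The controller has the disturbance-reconstruction form of system level synthesis \cite{Anderson,Ho}, and it is interpolated by a variant of the Lov\'asz extension \cite{Lovasz}.

Section~\ref{sec:model} gives the model and the main result. Section~\ref{sec:synthesis} describes the synthesis and Section~\ref{sec:pnp} treats P\&P operations. Computational aspects, an example and conclusions follow in Sections~\ref{sec:comp}--\ref{sec:concl}. The main proofs are in the Appendices.

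\textbf{Notation.} We write $j:k$ for $\{j,\ldots,k\}$. If $\Xset=-\Xset$ is a polytope with nonempty interior, $|\cdot|_\Xset$ is the norm with unit ball $\Xset$. For a product of sets, this is the maximum of the norms of the components. A set $\RR$ is Robust Control Invariant (RCI) \cite{Blanchini} for $x^+=Ax+Bu+w$, $u\in\Uset$, $w\in\Wset$, if for each $x\in\RR$ there is $u\in\Uset$ with $Ax+Bu+\Wset\subseteq\RR$.

\section{Constrained control of networks built from a library}
\label{sec:model}
A \emph{library} $\LL$ is a finite set of subsystem \emph{types}. Each type $\tau$ has at most $\Delta$ numbered \emph{ports}, where $\Delta\geq2$. Each port has a \emph{color}, and there is an involution $c\mapsto\bar c$ on colors, possibly with fixed points. A \emph{network} is a finite nonempty set of subsystems $i$ with types $\tau(i)$, together with a partition of all their ports into pairs of colors $c,\bar c$, called \emph{links}. The port linked to $h=(i,p)$ is denoted by $\bar h$. Loops and parallel links are allowed and count as cycles. An unused socket is modeled by a type with fewer ports or by a one-port cap. The set of all networks is $\NN(\LL)$. We assume it is nonempty and we discard types that occur in no network.

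Subsystem $i$, of type $\tau$, has the dynamics
\begin{equation}
\label{eq:subsystem}
\subss\Sigma i:\quad \subss xi^+=A_\tau\subss xi+B_\tau\subss ui+\sum_pE_{\tau,p}\,s_{(i,p)}+\subss wi,\qquad s_{(i,p)}=C_{\tau(j),q}\,\subss xj\in\Rset^\sigma,
\end{equation}
where $(j,q)$ is the port linked to $(i,p)$. A type may have no input. The parameter-dependent subsystems of \cite{RFF13} are included when parameters take finitely many values: the type records them, and colors force neighbors to agree. The collective model is
\begin{equation}
\label{eq:system}
\mbf x^+=\mbf{Ax}+\mbf{Bu}+\mbf w.
\end{equation}
Each type has a state constraint $\Xset_\tau$, an input constraint $\Uset_\tau$, an initial set $\Xset^0_\tau$ and a disturbance set $\Wset_\tau$. Their products over the network at hand are $\Xset$, $\Uset$, $\Xset^0$ and $\Wset$.
\begin{assum}
\label{ass:sets}
The sets $\Xset_\tau$, $\Uset_\tau$, $\Xset_\tau^0$ and $\Wset_\tau$ are bounded polytopes with nonempty interior, symmetric about the origin.\fin
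\end{assum}
We rescale the port signals so that $\|C_{\tau,p}x\|_\infty\leq1$ on $\Xset_\tau$. We fix $a,b>0$ such that, for all types,
\begin{equation}
\label{eq:ab}
\Big|\sum_pE_{\tau,p}s_p\Big|_{\Wset_\tau}\leq a\max_p\|s_p\|_\infty,\qquad\Xset_\tau\subseteq b\Wset_\tau .
\end{equation}
Let $\nu$ bound the number of vertices of each $\Wset_\tau$ and $\Xset_\tau^0$.

A controller \emph{achieves} $\gamma>0$ on a network if
\[
\mbf x(0)\in\Xset^0,~~\mbf w(t)\in\gamma\Wset~~\forall t\geq0\quad\Rightarrow\quad\mbf x(t)\in\Xset,~~\mbf u(t)\in\Uset~~\forall t\geq0.
\]
A \emph{centralized} controller for a network $G$ is any causal state feedback designed with full knowledge of $G$. It may be nonlinear, dynamic and time-varying. Let $\gc(G)$ be the supremum of the values such controllers achieve, with $\sup\emptyset=0$. For a nonempty family $\NN\subseteq\NN(\LL)$ put $\gc(\NN)=\inf_{G\in\NN}\gc(G)$.

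A \emph{P\&P controller of radius $r$} is one deterministic program, run by all subsystems of all networks. The program may depend on the library. Initially a subsystem knows only its own type and an integer identifier. In each sampling period it measures its state, performs $r$ rounds of message exchange through its ports, and selects its input. The program achieves $\gamma$ on $\NN$ if it does so on every $G\in\NN$, for every assignment of distinct identifiers. Let $\gp(\NN)$ be the supremum of these values over all $r$ and all programs. Clearly $\gp(\NN)\leq\gc(\NN)$. The controllers we construct do not use identifiers.

The following assumption is necessary for a P\&P controller to achieve $\gamma$ on $\NN(\LL)$.
\begin{assum}
\label{ass:central}
Every network in $\NN(\LL)$ has a centralized controller that achieves $\gamma$.\fin
\end{assum}
Our main result is that it is also sufficient, up to an arbitrarily small loss.
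\begin{thm}
\label{thm:main}
Let Assumptions \ref{ass:sets} and \ref{ass:central} hold, let $\epsilon\in(0,\gamma)$ and set $T=\lceil2b/\epsilon\rceil$. There is a P\&P controller, with a radius depending only on $\epsilon,a,b,\Delta,\sigma,\nu$, such that on every network in $\NN(\LL)$
\begin{enumerate}[(i)]
\item the controller achieves $\gamma-\epsilon$;
\item for all initial states and all bounded disturbances,
\begin{equation}
\label{eq:iss}
\max\{|\mbf x(t)|_\Xset,|\mbf u(t)|_\Uset\}\leq\Big(\frac\epsilon\gamma\Big)^{\lfloor t/T\rfloor}|\mbf x(0)|_{\Xset^0}+\frac{\sup_s|\mbf w(s)|_\Wset}{\gamma-\epsilon}.
\end{equation}
\end{enumerate}
Consequently, $\gp(\NN(\LL))=\gc(\NN(\LL))$ for every library verifying Assumption \ref{ass:sets}.\fin
\end{thm}

Communication cannot be dropped. Consider rings with scalar dynamics $\subss xi^+=2\subss x{i-1}+\subss ui+\subss wi$, where $\Xset_\tau=\Xset_\tau^0=\Wset_\tau=[-1,1]$ and $\Uset_\tau=[-2,2]$. The input $\subss ui=-2\subss x{i-1}$ achieves $\gamma=1$. Now take $r=0$ and a ring of length three, and compare the undisturbed runs from $(0,0,0)$ and $(1,0,0)$. The inputs $\subss u2(0)$, $\subss u3(0)$ and $\subss u3(1)$ are the same in both runs. The two values of $\subss x3(2)$ thus differ by $4$, and one of them violates the constraint.

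\section{Decentralized synthesis of P\&P controllers}
\label{sec:synthesis}
Let $\TT_i(r)$ be the tree of walks of length at most $r$ that start from $i$ and never leave a subsystem by the port through which they have just entered. Mark each walk with the type of its endpoint, and each edge with its two port numbers. The marked tree is the \emph{view of depth $r$} of $i$. It can be collected in $r$ rounds, together with any data attached to the subsystems. There are finitely many views of each depth. If $j$ is a neighbor of $i$ through a given port, then $\TT_j(r)$ is naturally a subtree of $\TT_i(r+1)$.

We start with a static problem. Give each type a compact convex set $\Kset_\tau$ in a Euclidean space and, for each port $p$, a linear map $y\mapsto y_p$ sending $\Kset_\tau$ into $[-1,1]^{D}\times[-1,1]^D$. The two halves of $y_p$ represent what the subsystem sends and what it expects to receive. Let $J$ exchange them. For an assignment $\subss yi\in\Kset_{\tau(i)}$ on a network, let $y_h$ be the vector of port $h$. The \emph{mismatch} of the assignment is $\max_h\|y_h-Jy_{\bar h}\|_\infty$.
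\begin{thm}
\label{thm:static}
Assume that every network of a library has an assignment with zero mismatch. Then, for each $r\geq1$, there is a map $f$ on views of depth $r$ such that, on every network, $\subss yi=f(\text{view of }i)$ is an assignment with mismatch at most $\sqrt{8D/r}$.\fin
\end{thm}
The proof is in Appendix \ref{app:static}. The bound does not depend on the number of types or colors. This is essential, because we will apply the theorem to libraries whose types are the individual subsystems of an arbitrarily large network.

We now turn to the dynamics. Let $\Omega_\tau^0$ consist of the origin and the vertices of $\Xset_\tau^0$, and let $\Omega_\tau$ consist of the origin and the vertices of $\gamma\Wset_\tau$. A \emph{scenario} gives each subsystem labels $\subss\omega i(0)\in\Omega^0_{\tau(i)}$ and $\subss\omega i(t)\in\Omega_{\tau(i)}$, $t\in1:T$. A \emph{$(T,\eta)$-response} on a network assigns to each scenario vectors $\mbf v(t)$ and $\mbf z(t+1)$, $t\in0:T$. They must depend only on $\omega(0:t)$ and, with $\mbf z(0)=0$, verify
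\begin{subequations}
\label{eq:response}
\begin{align}
&\mbf z(t)+\omega(t)\in\Xset,\qquad\mbf v(t)\in\Uset,\qquad\mbf z(t+1)\in\Xset,\\
&|\mbf A(\mbf z(t)+\omega(t))+\mbf{Bv}(t)-\mbf z(t+1)|_\Wset\leq\eta.
\end{align}
\end{subequations}

\subsubsection*{Problem $\PP(r,T,\eta)$}
Find $\subss vi(t)$ and $\subss zi(t+1)$, $t\in0:T$, as functions of the view of depth $r$ of $i$ labeled by $\omega(0:t)$, that give a $(T,\eta)$-response on every network.\fin

\medskip
The constraints \eqref{eq:response} at a subsystem involve only its labeled view of depth $r+1$. By Lemma \ref{lem:graphs}-(i) in Appendix \ref{app:prelim}, every tree of types with matching colors occurs as a view. Hence $\PP(r,T,\eta)$ is a finite linear feasibility problem, written from the library alone.
\begin{prop}
\label{prop:feasible}
Under Assumptions \ref{ass:sets} and \ref{ass:central}, for all $T\geq1$ and $\eta>0$, Problem $\PP(r,T,\eta)$ is feasible for some $r$ given by an explicit function of $T,\eta,a,\Delta,\sigma,\nu$.\fin
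\end{prop}
The proof is in Appendix \ref{app:feasible}. A single use of Theorem \ref{thm:static} would let the inputs depend on future disturbances, so the proof applies it once per time step.

Next we convert a response into a feedback. Replace the response by its odd part, i.e.\ replace $\mbf v(t;\omega)$ by $(\mbf v(t;\omega)-\mbf v(t;-\omega))/2$, and likewise for $\mbf z$. By symmetry and convexity \eqref{eq:response} still holds, and zero labels now give zero vectors.

For each vector $d$ in the state space of a type, fix a decomposition $d=\sum_lc_le_l$ over the vertices $e_l$ of $\gamma\Wset_\tau$, with $c_l\geq0$ and $\sum_lc_l=|d|_{\gamma\Wset_\tau}$. For $\theta>0$ set
\[
[d]_\theta=e_l~\text{ if }~c_1+\dots+c_{l-1}<\theta\leq c_1+\dots+c_l,\qquad[d]_\theta=0~\text{ if }~\theta>\textstyle\sum_lc_l .
\]
Then $\int_0^\infty[d]_\theta\,\mathrm d\theta=d$. For a sequence $\mbf D=(\mbf d_0,\ldots,\mbf d_k)$ of collective vectors, with $k\leq T$, define $[\mbf D]_\theta$ by applying this operation to every subsystem and time, using $\Xset_\tau^0$ in place of $\gamma\Wset_\tau$ for $\mbf d_0$. Put
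\begin{equation}
\label{eq:extension}
\mbf V(\mbf D)=\int_0^\infty\mbf v(k;[\mbf D]_\theta)\,\mathrm d\theta,\qquad\mbf Z(\mbf D)=\int_0^\infty\mbf z(k+1;[\mbf D]_\theta)\,\mathrm d\theta.
\end{equation}
The integrands are step functions of bounded support, so the integrals are finite sums. Algorithm \ref{alg:controller} averages $T$ copies of the response and replaces the oldest copy at each step.

\begin{algorithm}[ht]
\caption{Controller associated with a $(T,\eta)$-response}
\label{alg:controller}
Set $\hat{\mbf x}(0)=0$. At each time $t\geq0$:
\begin{enumerate}[1)]
\item Compute $\mbf d(t)=\mbf x(t)-\hat{\mbf x}(t)$.
\item For $k\in1:T$, let $\mbf D^{t,k}=(0,\mbf d(t-k+1),\ldots,\mbf d(t))$ if $k\leq t$, and $\mbf D^{t,k}=(\mbf d(0),\ldots,\mbf d(t))$ if $k>t$.
\item Apply $\mbf u(t)=\frac1T\sum_{k=1}^{T}\mbf V(\mbf D^{t,k})$ and store $\hat{\mbf x}(t+1)=\frac1T\sum_{k=1}^{T-1}\mbf Z(\mbf D^{t,k})$.
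\end{enumerate}
\end{algorithm}

\begin{prop}
\label{prop:controller}
Let Assumption \ref{ass:sets} hold. Given a $(T,\eta)$-response on a network and $\epsilon$ with $\eta+b/T\leq\epsilon<\gamma$, Algorithm \ref{alg:controller} achieves $\gamma-\epsilon$ and guarantees \eqref{eq:iss}. If the response comes from a solution to $\PP(r,T,\eta)$, the algorithm is a P\&P controller of radius $r$.\fin
\end{prop}
The proof is in Appendix \ref{app:controller}. Theorem \ref{thm:main} follows from Propositions \ref{prop:feasible} and \ref{prop:controller} with $\eta=\epsilon/2$.

\section{Plug-and-play operations}
\label{sec:pnp}
As in \cite{RFF13}, changes of the plant take place off line. After a change, the controllers are restarted from a state in $\Xset^0$.

\subsection{Plugging in and unplugging}
Any operation that respects the colors leads from one network in $\NN(\LL)$ to another. A solution to $\PP(r,T,\eta)$ certifies all these networks at once, so no request has to be refused. Only subsystems within distance $r$ of a modified link or type can acquire a new view. They switch to the corresponding entries of the same solution, and all other control laws are unchanged. This also holds for parameter-dependent subsystems, for which \cite{RFF13} may have to deny an unplugging request.

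\subsection{Restricted topologies}
Sometimes only certain wirings will ever be built, for instance radial ones. We now determine how much a P\&P controller gains from this knowledge.

A \emph{covering} $\pi:H'\to H$ is a surjective map between networks that preserves types and sends every link $\{(i,p),(j,q)\}$ to a link $\{(\pi i,p),(\pi j,q)\}$. Coverings preserve views. A family $\NN$ is \emph{closed under coverings} if it contains every network that covers one of its members. Let $\NN_k\supseteq\NN$ be the set of networks all of whose views of depth $k$ occur in members of $\NN$. These sets decrease with $k$.
\begin{thm}
\label{thm:family}
Let Assumption \ref{ass:sets} hold and let $\NN$ be closed under coverings. Then
\[
\gp(\NN)=\lim_{k\to\infty}\gc(\NN_k).
\]
In particular, if every color is carried by some one-port type and $\NN_{\mathrm{rad}}$ is the family of networks without cycles, then $\gp(\NN_{\mathrm{rad}})=\gc(\NN(\LL))$.\fin
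\end{thm}
The proof is in Appendix \ref{app:family}. For such libraries, P\&P control of the radial networks has exactly the margin of centralized control of all networks, including the meshed ones.

\section{Practical design and computational aspects}
\label{sec:comp}
\subsection{Computing the margin}
Although $\gc(\NN(\LL))$ is an infimum over infinitely many networks, it can be computed to any accuracy when the data are rational. Fix a rational $\epsilon>0$, put $T=\lceil2b/\epsilon\rceil$, and take $r$ from Proposition \ref{prop:feasible} with $\eta=\epsilon/2$. Test $\PP(r,T,\epsilon/2)$ for $\gamma=2\epsilon,3\epsilon,\ldots$ Feasibility implies that the margin is at least $\gamma-\epsilon$, by Proposition \ref{prop:controller}. Infeasibility implies that it is at most $\gamma$, by Proposition \ref{prop:feasible}. The margin is at most $b$ by \eqref{eq:ab}, so there is a first infeasible value $\gamma_1$. The margin lies in $[\gamma_1-2\epsilon,\gamma_1]$.

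\subsection{A design with polynomial radius}
The radius obtained in Appendix \ref{app:feasible} is a tower of exponentials of height $O(b/\epsilon)$. This is only an upper bound, since any feasible instance of $\PP(r,T,\eta)$ with $\eta+b/T<\gamma$ gives a valid controller. If one gives up the optimal margin and the prescribed initial set, Theorem \ref{thm:static} is needed only once.
\begin{thm}
\label{thm:poly}
Let Assumptions \ref{ass:sets} and \ref{ass:central} hold, choose $b>\gamma$ in \eqref{eq:ab}, and set
\[
T=\Big\lceil\frac b\gamma\ln\frac{4b}\gamma\Big\rceil,\qquad r=\Big\lceil\frac{128\,\sigma Ta^2b^2}{\gamma^4}\Big\rceil.
\]
There is a P\&P controller of radius $r$ that, on every network, fulfills the constraints whenever $\mbf x(0)\in\frac{\gamma^2}b\Wset$ and $\mbf w(t)\in\frac{\gamma^2}{2b}\Wset$ for all $t$. Moreover,
\[
\max\{|\mbf x(t)|_\Xset,|\mbf u(t)|_\Uset\}\leq\frac b{\gamma^2}\Big(2^{-\lfloor t/T\rfloor}|\mbf x(0)|_\Wset+2\sup_s|\mbf w(s)|_\Wset\Big).
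\]
\fin
\end{thm}
The proof is in Appendix \ref{app:poly}.

\section{Example: storage networks}
\label{sec:example}
A storage unit has three ports, a level $\ell$ and three outflows $f_p$, with
\[
\ell^+=\ell-\sum_{p=1}^3(f_p-s_p)+w_0,\qquad f_p^+=u_p+w_p,\quad p\in1:3.
\]
It sends the signal $f_p$ through port $p$. A sink has one port, scalar dynamics $x^+=w$ and zero output. The sets $\Xset_\tau$, $\Uset_\tau$ and $\Wset_\tau$ are unit balls of the maximum norm, and $\Xset_\tau^0=\frac18\Xset_\tau$. For a unit with three storage neighbors, the coupling term ranges over $[-3,3]$. It does not fit in the state constraint, so the design of \cite{RFF13} is infeasible for these data. We write the level equations as $\ell^+=\ell-Qf+w_0$, where $\|Q\|_\infty\leq6$.

\subsection{Scenario 1: keyed connectors}
Give ports 1 and 2 the color $c$ and port 3 the color $\bar c\neq c$. Sinks come in both colors. In an arbitrary network, associate with unit $i$ the path that leaves $i$ by port 1 and then leaves every unit it meets by port 2. Units are entered only through port 3, so each later link of a path determines the preceding one. Tracing back to the only link that leaves by port 1 shows that no path repeats a link and that different paths share no link. In particular, every path ends at a sink.

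Sending the amount $\subss yi$ along the path of each unit $i$ defines a matrix $M$ with $QM=I$ and $\|M\|_\infty\leq1$. Put $y=\ell-Qf$ and $u=My$. Then
\[
\ell^+=y+w_0,\qquad f^+=My+w_f,\qquad y^+=w_0-Qw_f,
\]
where $w_f$ collects the disturbances on the outflows. For $\gamma=1/8$ we get $\|y(t)\|_\infty\leq7/8$ at all times, and the constraints hold. This controller is centralized, as the paths can be arbitrarily long. Theorem \ref{thm:main} nevertheless gives $\gp(\NN(\LL))\geq1/8$.

\subsection{Scenario 2: unkeyed connectors and radial networks}
Now give all ports the same color $c=\bar c$ and allow only radial networks. A centralized designer can root each tree at a sink and renumber the ports as in Scenario 1. Hence $\gc(\NN_{\mathrm{rad}})\geq1/8$.

However, $\NN(\LL)$ contains the network of two units joined by three links. There the sum of the levels integrates the disturbances, whatever the inputs, so $\gc(\NN(\LL))=0$. Theorem \ref{thm:family} gives $\gp(\NN_{\mathrm{rad}})=0$. Thus no P\&P controller of any radius has a positive margin on all radial networks. This shows that Assumption \ref{ass:central} must cover all wirings, including those that will never be built.

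\section{Conclusions}
\label{sec:concl}
For a finite library of linear subsystems with measured states and symmetric polytopic sets, local design and bounded-range communication cause no loss in the supremal disturbance margin guaranteed over all wirings. Constrained P\&P control with a positive margin is possible exactly when centralized control is possible with a common positive margin, and the linear programs $\PP(r,T,\eta)$ form a complete family of tests. We do not know whether the radius in Theorem \ref{thm:main} can be made polynomial in $1/\epsilon$. Output feedback and rewiring during operation also remain open.

\appendix
\section{Networks, coverings and invariant sets}
\label{app:prelim}
A covering $\pi:H'\to H$ is \emph{connected} if $H'$ is connected. It is \emph{regular} if the group of automorphisms of $H'$ that preserve $\pi$ is transitive on each fiber.
\begin{lem}
\label{lem:graphs}
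\begin{enumerate}[(i)]
\item Every partially wired finite set of subsystems can be completed to a network by adding subsystems and links.
\item A connected network has connected coverings with no cycles shorter than any prescribed length. Given finitely many connected coverings of it, there is a connected regular covering that factors through each of them.
\item For every family $\NN$ and $k\geq1$ there is a library $\LL_k(\NN)$ whose networks are exactly the members of $\NN_k$, each subsystem having its view of depth $k$ as its type.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $G$ be a network containing all types. Add subsystems until every type occurs as often as in some even number of copies of $G$. Then the free ports of colors $c\neq\bar c$ are equal in number, and the number of free ports of each color $c=\bar c$ is even. Pair them.

(ii) Connected finite coverings correspond to finite-index subgroups of the fundamental group, which is free \cite{Stallings}. The two claims are the standard facts that free groups are residually finite, and that finitely many finite-index subgroups contain a common normal subgroup of finite index.

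(iii) The types are the views $\Gamma$ of depth $k$ occurring in $\NN$, with the model and sets of their root. Color port $p$ of $\Gamma$ by $(\Gamma_1,p,\Gamma_2,q)$. Here $\Gamma_1$ and $\Gamma_2$ are the views of depth $k-1$ of the root and of its neighbor through $p$, and $q$ is the neighbor's port, all read from $\Gamma$. The conjugate color is $(\Gamma_2,q,\Gamma_1,p)$. Members of $\NN_k$ are clearly networks of this library. Conversely, a view of depth $l+1$ is determined by the root type, the neighbors' port numbers and the neighbors' views of depth $l$. Induction on $l\in0:k$ therefore shows that, in any network of this library, the actual view of depth $l$ of each subsystem is the truncation of its type.
\end{proof}

Let $\RR_H$ be the union of all RCI subsets of $\Xset$ for the network $H$ and the disturbance set $\gamma\Wset$. Unions, closures, convex hulls and negatives of such subsets are again such subsets. Thus $\RR_H$ is RCI, compact, convex, symmetric and invariant under automorphisms of $H$. A centralized controller achieving $\gamma$ exists if and only if $\Xset^0\subseteq\RR_H$. Indeed, the states reachable under such a controller form an RCI set, and conversely a feedback can keep the state in $\RR_H$.

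For a connected covering $\pi:H'\to H$, let $\pi^*$ copy a collective vector along the fibers, and let $\pi_*$ average over the fibers. The links above a link of $H$ give a bijection between two fibers. Therefore both maps intertwine the matrices $\mbf A,\mbf B$ of the two networks. They preserve membership in $\Xset,\Uset,\Xset^0,\Wset$, and $\pi_*\pi^*$ is the identity. Applying the disturbances $\pi^*\mbf w$ on $H'$ shows that $\pi_*\RR_{H'}$ is RCI. Hence
\begin{equation}
\label{eq:push}
\pi_*\RR_{H'}\subseteq\RR_H,\qquad\gc(H)\geq\gc(H').
\end{equation}
Copying a state of $\RR_H$ need not give a state of $\RR_{H'}$, because $H'$ admits more disturbances. For connected $H$ we therefore define
\[
\SSS_H=\{\mbf x:~\pi^*\mbf x\in\RR_{H'}\text{ for every connected covering }\pi:H'\to H\}.
\]
Under Assumption \ref{ass:central}, $\Xset^0\subseteq\SSS_H\subseteq\Xset$.
\begin{lem}
\label{lem:hereditary}
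For each $\mbf x\in\SSS_H$ there is $\mbf u\in\Uset$ such that $\pi^*(\mbf{Ax}+\mbf{Bu})+\mbf w\in\SSS_{H'}$ for every connected covering $\pi:H'\to H$ and every disturbance $\mbf w\in\gamma\Wset$ on $H'$.
\end{lem}
\begin{proof}
Let $\Uset_\pi$ be the compact set of $\mbf u\in\Uset$ such that $\pi^*(\mbf{Ax}+\mbf{Bu})+\gamma\Wset\subseteq\RR_{H'}$.

Suppose $\pi$ is regular. The admissible inputs $\mbf u'$ on $H'$ with $\mbf A\pi^*\mbf x+\mbf{Bu}'+\gamma\Wset\subseteq\RR_{H'}$ form a nonempty convex set, invariant under the group of $\pi$. Averaging over the group gives an element that is constant on fibers. So $\Uset_\pi\neq\emptyset$.

If $\pi=\pi_1\circ\phi$, then $\Uset_\pi\subseteq\Uset_{\pi_1}$. To see this, apply $\phi_*$ and \eqref{eq:push} to $\pi^*(\mbf{Ax}+\mbf{Bu})+\phi^*\mbf w$. By Lemma \ref{lem:graphs}-(ii) and compactness, some $\mbf u$ belongs to all the sets $\Uset_\pi$.

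Finally, take $\pi$ and $\mbf w$ as in the statement and a connected covering $\phi:H''\to H'$. Since $\mbf u\in\Uset_{\pi\circ\phi}$, we have $\phi^*(\pi^*(\mbf{Ax}+\mbf{Bu})+\mbf w)\in\RR_{H''}$.
\end{proof}

\section{Proof of Theorem \ref{thm:static}}
\label{app:static}
\subsection{Duality}
Let $H$ be a network in which every possible view of depth $r+1$ occurs. It is enough to bound the mismatch on $H$, and we may assume $H$ has a link. The maps $f$ sending each view into the set $\Kset_\tau$ of its root form a compact convex set. By the minimax theorem and homogeneity, it suffices to prove that
\begin{equation}
\label{eq:dual}
\inf_f\sum_h\langle\mu_h,y_h-Jy_{\bar h}\rangle\leq\sqrt{8D/r}
\end{equation}
for all vectors $\mu_h\in\Rset^{2D}$, indexed by the ports of $H$, with $\sum_h\|\mu_h\|_1<1$.

The sum in \eqref{eq:dual} equals $\sum_h\langle\zeta_h,y_h\rangle$, where $\zeta_h=\mu_h-J\mu_{\bar h}$. We have $\zeta_{\bar h}=-J\zeta_h$ and $\sum_h\|\zeta_h\|_1<2$. Choose positive rational probabilities $P_h=P_{\bar h}\geq\|\zeta_h\|_1/2$ summing to one, and positive integers $m_h$ proportional to them. Put $\xi_h=\zeta_h/(2P_h)$. Then $\|\xi_h\|_1\leq1$ and $\xi_{\bar h}=-J\xi_h$. The sum in \eqref{eq:dual} is $2\Ex\langle\xi,y\rangle$, the expectation being over a port with law $P$.

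\subsection{Choice of the depth}
Let $\GG_k$ be the partition of the ports $(i,p)$ according to $p$ and the view of depth $k$ of $i$. The martingale $\Ex[\xi|\GG_k]$ has orthogonal increments, and $\Ex\|\xi\|_2^2\leq1$. Hence there is $k\in0:r-1$ with
\[
\Ex\big\|\Ex[\xi|\GG_{k+1}]-\Ex[\xi|\GG_k]\big\|_2^2\leq1/r.
\]
Write $\GG=\GG_k$. Let $\EE$ be the partition of the ports $h$ according to the classes in $\GG$ of both $h$ and $\bar h$. It is finer than $\GG_k$ and coarser than $\GG_{k+1}$. By orthogonality and the Cauchy--Schwarz inequality, $\xi^\GG=\Ex[\xi|\GG]$ and $\xi^\EE=\Ex[\xi|\EE]$ verify
\begin{equation}
\label{eq:increment}
\Ex\|\xi^\GG-\xi^\EE\|_1\leq\sqrt{2D/r}.
\end{equation}
For $g\in\GG$ and $e\in\EE$, let $m_g$ and $m_e$ be the sums of $m_h$ over the class. The map $h\mapsto\bar h$ sends $e$ onto a class $\bar e$, and
\begin{equation}
\label{eq:antisym}
m_{\bar e}=m_e,\qquad\xi^\EE_{\bar e}=-J\xi^\EE_e.
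\end{equation}
If $e=\bar e$, the class is a union of links, so $m_e$ is even.

\subsection{A test network}
Fix an integer $L\geq1$. For $\alpha\in(0:L)^\GG$ let $N(\alpha)=\prod_gm_g^{\alpha_g}$. For each view $\Gamma$ of depth $k$ and each $\alpha$, create a \emph{batch} $(\Gamma,\alpha)$ of $N(\alpha)$ subsystems, all with the type of the root of $\Gamma$.

Let $\beta\in(0:L-1)^\GG$, let $g=(\Gamma,p)\in\GG$, and let $1_g$ be the corresponding unit vector. The batch $(\Gamma,\beta+1_g)$ has $N(\beta)m_g$ members. Split their ports number $p$ into groups $(e,\beta)$ of size $N(\beta)m_e$, one for each $e\subseteq g$. No port is placed in two groups.

By \eqref{eq:antisym}, the groups $(e,\beta)$ and $(\bar e,\beta)$ have equal size, and their colors are conjugate. Link them by a bijection. If $e=\bar e$, pair the ports within the group instead. Complete the result to a network by Lemma \ref{lem:graphs}-(i). By hypothesis, this network has an assignment $y^*$ with zero mismatch.

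\subsection{Averaging}
Define $f(\Gamma)$ by averaging $y^*$ within each batch $(\Gamma,\alpha)$, and then uniformly over $\alpha$. By convexity this is an admissible map. It uses only the view of depth $k\leq r$. Let $y$ be the assignment it gives on $H$.

Define $Y_e$ by averaging the port vectors of $y^*$ within each group $(e,\beta)$, and then uniformly over $\beta$. We have $\|Y_e\|_\infty\leq1$, and $Y_{\bar e}=JY_e$ because $y^*$ has zero mismatch. We regard $Y$ as an $\EE$-measurable function on the ports of $H$.

For each $g$, the indices $\alpha=\beta+1_g$ make up a fraction $\kappa=(L/(L+1))^{|\GG|}$ of all indices. Over these indices the port vector averages to $\sum_{e\subseteq g}(m_e/m_g)Y_e$. Therefore $\|y-\Ex[Y|\GG]\|_\infty\leq2(1-\kappa)$ at every port. As $y$ is $\GG$-measurable,
\[
\Ex\langle\xi,y\rangle=\Ex\langle\xi^\GG,y\rangle\leq\Ex\langle\xi^\GG,Y\rangle+2(1-\kappa)=\Ex\langle\xi^\EE,Y\rangle+\Ex\langle\xi^\GG-\xi^\EE,Y\rangle+2(1-\kappa).
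\]
The first term on the right changes sign under $e\mapsto\bar e$, by \eqref{eq:antisym}, so it is zero. The second is at most $\sqrt{2D/r}$ by \eqref{eq:increment}. Letting $L\to\infty$ proves \eqref{eq:dual}.\fin

\section{Proof of Proposition \ref{prop:feasible}}
\label{app:feasible}
\subsection{Tables and plans}
Set $\delta=\eta/(a(T+1))$ and consider integers $k,\rho\geq0$. A \emph{labeling} of $\TT_i(\rho)$ gives each vertex labels $\omega(1:k)$ in the set $\Omega_\tau$ of its type. Two walks with the same endpoint may receive different labels.

Let $i$ have type $\tau$. A \emph{table} for $i$ from the state $x_0$ assigns to each labeling vectors
\[
x(t)\in\Xset_\tau,\quad u(t)\in\Uset_\tau,\quad s_p(t)\in[-1,1]^\sigma,\quad z(t+1)\in\Xset_\tau,\qquad t\in0:k.
\]
They must depend only on the labels of times $1:t$ and verify
\[
x(0)=x_0,\qquad z(t+1)=A_\tau x(t)+B_\tau u(t)+\sum_pE_{\tau,p}s_p(t),\qquad x(t)=z(t)+\omega_{\mathrm{root}}(t)~~(t\geq1).
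\]
A \emph{$(k,\rho,\chi)$-plan} from a collective state $\mbf x$ consists of a table from $\subss xi$ for each $i$, subject to one condition. For every port $(i,p)$, linked to $(j,q)$, and every labeling of $\TT_i(\rho+1)$,
\begin{equation}
\label{eq:plan}
\|s_{(i,p)}(t)-C_{\tau(j),q}\,\subss xj(t)\|_\infty\leq\chi,\qquad t\in0:k,
\end{equation}
where the two tables are evaluated on the restrictions to $\TT_i(\rho)$ and $\TT_j(\rho)$.
\begin{lem}
\label{lem:localize}
Let $\LL'$ be a library whose networks are networks of $\LL$ with additional marks. Assume that the type of a subsystem in $\LL'$ determines an initial state and its view of depth $\rho+1$ in $\LL$. Assume also that every network of $\LL'$ has a $(k,\rho,\chi)$-plan from these initial states. Put
\[
D=\sigma(k+1)(\nu+1)^{k\Delta^{\rho+1}},\qquad R(k,\rho)=\lceil8D/\delta^2\rceil.
\]
Then one can assign a table to each view of depth $R(k,\rho)$ of $\LL'$ so as to obtain a $(k,\rho,\chi+\delta)$-plan from the same initial states on every network of $\LL'$.
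\end{lem}
\begin{proof}
For a table of $i$ and a port $p$, let $o_p$ be the array of the values $C_{\tau,p}x(t)$ over all times and all labelings of $\TT_i(\rho)$. List them in an order that depends only on the view of depth $\rho$. The tree has at most $\Delta^{\rho+1}$ vertices. Thus $o_p\in[-1,1]^D$ after padding with zeros.

For a type of $\LL'$, let $\Kset$ consist of the tables from its initial state, together with one array $\tilde o_p\in[-1,1]^D$ for each port. The array $\tilde o_p$ is indexed like the neighbor's array $o_q$. It must verify \eqref{eq:plan} when its entries replace $C_{\tau(j),q}\subss xj(t)$. The set $\Kset$ is compact, convex and determined by the type.

Take $(o_p,\tilde o_p)$ as the port vector. A $(k,\rho,\chi)$-plan gives an assignment with zero mismatch. Theorem \ref{thm:static} then gives a local assignment with $\|\tilde o_p-o_q\|_\infty\leq\delta$ on every link. The triangle inequality concludes the proof.
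\end{proof}

\subsection{Induction on the horizon}
Define $\rho_0=0$ and $\rho_{k+1}=\max\{\rho_k,R(k,\rho_k)\}$. We claim that \emph{every connected network $H$ has a $(k,\rho_k,k\delta)$-plan from every $\mbf x\in\SSS_H$.}

For $k=0$, take $\mbf u$ from Lemma \ref{lem:hereditary} and use the true port signals. Then $\mbf z(1)=\mbf{Ax}+\mbf{Bu}\in\SSS_H\subseteq\Xset$, as required.

Assume the claim for $k$ and all connected networks. Given $H$ and $\mbf x\in\SSS_H$, define the entries of time $0$ as above. Form a library $\LL'$ whose types are the pairs $(i,\omega)$, with $i$ a subsystem of $H$ and $\omega\in\Omega_{\tau(i)}$. Port $p$ of this type has color $h=(i,p)$, with conjugate $\bar h$. The initial state of the type is $\subss zi(1)+\omega$.

Each component $H'$ of a network of $\LL'$ is a labeled connected covering of $H$. In particular, the type of a subsystem determines all its views in $\LL$. By Lemma \ref{lem:hereditary}, the initial state of $H'$ lies in $\SSS_{H'}$. By the induction hypothesis, $H'$ has a $(k,\rho_k,k\delta)$-plan. Hence Lemma \ref{lem:localize} applies.

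A view of depth $R=R(k,\rho_k)$ in $\LL'$ amounts to a subsystem $i$ of $H$ and one label for each vertex of $\TT_i(R)$. All such labelings occur, since by Lemma \ref{lem:graphs}-(ii) the tree embeds in a covering of $H$. We can therefore complete the table of $i$ as follows. From time $1$ on, follow the table that Lemma \ref{lem:localize} selects for the labels $\omega(1)$, and feed it with the labels $\omega(2:k+1)$. The result is a causal table with horizon $k+1$ and radius $\rho_{k+1}$.

Condition \eqref{eq:plan} holds with no error at time $0$. For later times, take a labeling of $\TT_i(\rho_{k+1}+1)$ and realize its labels $\omega(1)$ in a covering without short cycles. The tables selected for $i$ and for its neighbor $j$ then belong to adjacent subsystems of a network of $\LL'$. They verify \eqref{eq:plan} with $\chi=(k+1)\delta$ for all remaining labels. This proves the claim.

\subsection{Removing the dependence on the network}
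Let $\LL'$ be the library $\LL_{\rho_T+1}(\NN(\LL))$ of Lemma \ref{lem:graphs}-(iii), with each type further marked by an initial state $\omega(0)\in\Omega_\tau^0$. Since $\Xset^0\subseteq\SSS_H$, the claim gives a $(T,\rho_T,T\delta)$-plan on each component of each network of $\LL'$.

By Lemma \ref{lem:localize}, there are $(T,\rho_T,(T+1)\delta)$-plans whose tables are given by a single function of the view in $\LL$, labeled by $\omega(0)$, of depth
\[
r=R(T,\rho_T)+\rho_T+1.
\]
A scenario on a network labels every walk with the labels of its endpoint. Let $\subss vi(t)$ and $\subss zi(t+1)$ be the corresponding entries $u(t)$ and $z(t+1)$ in the table of $i$. By \eqref{eq:ab} and \eqref{eq:plan}, they verify \eqref{eq:response} with error at most $a(T+1)\delta=\eta$.\fin

\section{Proof of Proposition \ref{prop:controller}}
\label{app:controller}
For $\mbf D=(\mbf d_0,\ldots,\mbf d_k)$, let $\mbf D^-$ be the sequence without its last entry, and put $\mbf Z(\emptyset)=0$. Let $m$ bound $|\mbf d_0|_{\Xset^0}$ and $|\mbf d_l|_{\gamma\Wset}$, $l\in1:k$. The integrands in \eqref{eq:extension} vanish for $\theta>m$. Integrating \eqref{eq:response} over $(0,m]$ gives
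\begin{equation}
\label{eq:integrated}
\begin{gathered}
\mbf Z(\mbf D^-)+\mbf d_k\in m\Xset,\qquad\mbf V(\mbf D)\in m\Uset,\qquad\mbf Z(\mbf D)\in m\Xset,\\
|\mbf A(\mbf Z(\mbf D^-)+\mbf d_k)+\mbf{BV}(\mbf D)-\mbf Z(\mbf D)|_\Wset\leq\eta m.
\end{gathered}
\end{equation}
In Algorithm \ref{alg:controller}, $(\mbf D^{t+1,k+1})^-=\mbf D^{t,k}$ for $k\in1:T-1$, and $\mbf Z((\mbf D^{t+1,1})^-)=0$ by oddness. Hence, for all $t\geq0$,
\[
\mbf x(t)=\frac1T\sum_{k=1}^T\big(\mbf Z((\mbf D^{t,k})^-)+\mbf d(t)\big).
\]
Put $\mu(0)=|\mbf d(0)|_{\Xset^0}$ and $\mu(t)=|\mbf d(t)|_\Wset/\gamma$ for $t\geq1$. Let $m(t)$ be the maximum of $\mu(s)$ over $\max\{0,t-T+1\}\leq s\leq t$. By \eqref{eq:integrated},
\begin{equation}
\label{eq:xu}
\mbf x(t)\in m(t)\Xset,\qquad\mbf u(t)\in m(t)\Uset.
\end{equation}
Furthermore, \eqref{eq:system} and \eqref{eq:integrated} give $\mbf d(t+1)=\mbf w(t)+\mbf Z(\mbf D^{t,T})/T+\mbf e(t)$ with $|\mbf e(t)|_\Wset\leq\eta m(t)$. Since $\Xset\subseteq b\Wset$,
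\begin{equation}
\label{eq:recursion}
\gamma\mu(t+1)\leq|\mbf w(t)|_\Wset+\epsilon\,m(t).
\end{equation}
If $\mu(0)\leq1$ and $|\mbf w(t)|_\Wset\leq\gamma-\epsilon$, induction gives $m(t)\leq1$. The constraints follow from \eqref{eq:xu}.

In general, let $\bar w=\sup_s|\mbf w(s)|_\Wset$. Every $s$ in the window defining $m(t)$ verifies $\lceil s/T\rceil\geq\lfloor t/T\rfloor$. Induction in \eqref{eq:recursion} thus gives $\mu(t)\leq(\epsilon/\gamma)^{\lceil t/T\rceil}\mu(0)+\bar w/(\gamma-\epsilon)$. Together with \eqref{eq:xu}, this proves \eqref{eq:iss}.

Finally, suppose the response solves $\PP(r,T,\eta)$. Subsystem $i$ computes $\subss di(t)$ from its own data. The $i$-th components of $\mbf V$ and $\mbf Z$ involve only its view of depth $r$ and the last $T$ values of the vectors $\subss dj$ in that view. So $r$ rounds per period suffice.\fin

\section{Proof of Theorem \ref{thm:family}}
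\label{app:family}
Apply Theorem \ref{thm:main} to $\LL_k(\NN)$. Each subsystem can find its type in this library with $k$ additional rounds. Hence $\gp(\NN)\geq\gc(\NN_k)$ for all $k$.

Conversely, let a P\&P controller of radius $r$ achieve $\gamma$ on $\NN$. Fix an integer $T>b/\gamma$ and put $k=(r+1)(T+1)$. Let $H\in\NN_k$. Treating components separately, we may assume $H$ is connected. Take a connected covering $H'$ with no cycle of length at most $2k+1$, give it distinct identifiers, and run the controller on it.

Information travels at most $r+1$ links per period. Thus $\subss xi(0:T+1)$ and $\subss ui(0:T)$ depend only on the types, port numbers, identifiers, initial states and disturbances within distance $k$ of $i$. This neighborhood is a tree. Since $\NN$ is closed under coverings, Lemma \ref{lem:graphs}-(ii) shows that the same tree is a neighborhood in a member of $\NN$, to which we can copy all these data. It follows that the constraints hold on $H'$ up to time $T+1$ for states and up to time $T$ for inputs.

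Given a scenario, set $\mbf x(0)=\omega(0)$ and $\mbf w(t)=\omega(t+1)$ for $t<T$. Define $\mbf v(t)=\mbf u(t)$ and $\mbf z(t+1)=\mbf{Ax}(t)+\mbf{Bu}(t)$. We have $\mbf z(t+1)\in\Xset$, because the disturbance $\mbf w(t)=0$ is admissible. So this is a $(T,0)$-response on $H'$. Proposition \ref{prop:controller} and \eqref{eq:push} give $\gc(H)\geq\gc(H')\geq\gamma-b/T$. Hence $\gc(\NN_k)\geq\gamma-b/T$, and letting $T\to\infty$ proves the formula.

The family $\NN_{\mathrm{rad}}$ is closed under coverings. If every color is carried by a one-port type, any view can be completed to a radial network by capping its free ports. Then $(\NN_{\mathrm{rad}})_k=\NN(\LL)$ for all $k$.\fin

\section{Proof of Theorem \ref{thm:poly}}
\label{app:poly}
Let $\lambda=1-\gamma/b$ and let $H$ be any network. The set $\RR_H$ contains a translate of $\gamma\Wset$. By symmetry and convexity it contains $\gamma\Wset$. Moreover $(\gamma/b)\RR_H\subseteq\gamma\Wset$. So for each $\mbf x\in\RR_H$ there is $\mbf u\in\Uset$ with $\mbf{Ax}+\mbf{Bu}+(\gamma/b)\RR_H\subseteq\RR_H$. Comparing support functions gives $\mbf{Ax}+\mbf{Bu}\in\lambda\RR_H$. By scaling, every state in $\gamma\Wset$ starts an undisturbed trajectory with $\mbf x(k)\in\lambda^k\Xset$ and $\mbf u(k)\in\lambda^k\Uset$.

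Mark each type with a label $\omega\in\Omega_\tau$. Let $\Kset$ be the set of sequences $x(0:T)$, $u(0:T-1)$, $s_p(0:T-1)$ such that
\begin{gather*}
x(0)=\omega,\qquad x(k+1)=A_\tau x(k)+B_\tau u(k)+\sum_pE_{\tau,p}s_p(k),\\
x(k)\in\lambda^k\Xset_\tau,\qquad u(k)\in\lambda^k\Uset_\tau,\qquad\|s_p(k)\|_\infty\leq\lambda^k.
\end{gather*}
The two halves of the port vector list $\lambda^{-k}C_{\tau,p}x(k)$ and $\lambda^{-k}s_p(k)$ for $k\in0:T-1$, so $D=\sigma T$. The trajectories above give assignments with zero mismatch. By Theorem \ref{thm:static}, there is a local assignment of radius $r$ with mismatch at most $\delta=\gamma^2/(4ab)$.

Take its odd part and extend it to arbitrary vectors $\mbf d$ as in \eqref{eq:extension}, using the vertices of $\gamma\Wset_\tau$. We obtain maps $\Phi_k$ and $\Psi_k$ of radius $r$ such that $\Phi_0(\mbf d)=\mbf d$ and, with $m=|\mbf d|_\Wset/\gamma$,
\[
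\Phi_k(\mbf d)\in m\lambda^k\Xset,\qquad\Psi_k(\mbf d)\in m\lambda^k\Uset,\qquad|\mbf A\Phi_k(\mbf d)+\mbf B\Psi_k(\mbf d)-\Phi_{k+1}(\mbf d)|_\Wset\leq a\delta m\lambda^k.
\]
Set $\mbf d(t)=0$ for $t<0$ and use the controller
\[
\mbf d(t)=\mbf x(t)-\sum_{k=1}^{T-1}\Phi_k(\mbf d(t-k)),\qquad\mbf u(t)=\sum_{k=0}^{T-1}\Psi_k(\mbf d(t-k)).
\]
Let $m(t)=\max_{t-T<s\leq t}|\mbf d(s)|_\Wset$. Since $\sum_k\lambda^k\leq b/\gamma$, both $|\mbf x(t)|_\Xset$ and $|\mbf u(t)|_\Uset$ are at most $b\,m(t)/\gamma^2$. The vector $\mbf d(t+1)$ is the sum of $\mbf w(t)$, of $\Phi_T(\mbf d(t-T+1))$ and of the $T$ residuals bounded above. As $b\lambda^T\leq\gamma/4$ and $a\delta b/\gamma=\gamma/4$,
\[
|\mbf d(t+1)|_\Wset\leq|\mbf w(t)|_\Wset+\tfrac12m(t).
\]
If $|\mbf x(0)|_\Wset\leq\gamma^2/b$ and $|\mbf w(t)|_\Wset\leq\gamma^2/(2b)$, then $m(t)\leq\gamma^2/b$ for all $t$, and the constraints hold. The decay estimate follows by the induction used for \eqref{eq:recursion}.\fin

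\end{document}
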